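# Exponential Convergence of Switch-Limited Optimistic Planning for Nonlinear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted optimal control of deterministic nonlinear systems with finitely many actions and bounded rewards, over action sequences with at most $S$ switches. After $n$ node expansions, optimistic switch-limited planning (OSP) has loss at most $\gamma^{(n/c)^{1/\sigma}}/(1-\gamma)$, where $\gamma$ is the discount factor and $c,\sigma$ describe the growth of the near-optimal tree. We introduce a planner, OSPD, whose loss decreases exponentially on every such problem. It retains the OSP bound for any prescribed fraction $\alpha<1$ of the budget. It also satisfies, at every budget, a bound with exponent of order $n/(c(4\tau)^{\sigma-1}\log^2 2\tau)$, where $\tau$ is the unknown, always finite, time after which an optimal constrained sequence stops switching. With another allocation of the budget, the exponent becomes $n-\phi(n)$ beyond a problem-dependent budget, for any prescribed $\phi(n)\to\infty$. For $S\ge1$ and $\sigma>1$, lower bounds for all planners that work by node expansions show that the exponent $\sigma-1$ of $\tau$ is optimal, that a logarithmic factor is necessary, and that $\phi$ cannot be bounded. A variant that is not given $S$ converges to the unconstrained optimum, exponentially whenever some optimal sequence has finitely many switches.

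*Keywords:* optimal control, planning, nonlinear predictive control, near-optimality analysis, lower bounds.

## 1. Introduction

Many control systems are driven by a few discrete commands that should change rarely. *Optimistic planning* (OP) [3, 4] computes such commands from a simulator, by growing a tree of action sequences and always extending the one with the largest upper bound on the discounted return. It needs no structure in the dynamics, and its guarantees relate the loss directly to the number $n$ of node expansions.

Máthé, Buşoniu, Munos and De Schutter [1, 2] adapted OP to sequences with at most $S$ switches. Their main theorem states that the resulting algorithm, OSP, is $\gamma^{(n/c)^{1/\sigma}}/(1-\gamma)$-optimal, where $\sigma\in[1,S+1]$ is the near-optimality degree. This rate is exponential only for $\sigma=1$. They also proposed an adaptive method, OASP, and left its general convergence rate open.

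Here we show that an exponential rate is available whatever the value of $\sigma$. The reason is that an optimal sequence with at most $S$ switches exists and is constant after some time $\tau$. Searching for switches later than $\tau$ is unnecessary, yet this is where OSP can spend almost all of its budget.

First, we propose *OSP with deadlines* (OSPD), which runs OSP alongside searches that forbid late switches and a search that follows one candidate until it is refuted. To reach loss $\gamma^d/(1-\gamma)$, the bound of [1] asks for $cd^\sigma$ expansions. Up to factors depending on $\sigma$ and on the allocation of the budget, OSPD needs
$$c\,d\,\min\{d^{\sigma-1},\ \tau^{\sigma-1}\log^2 2\tau\}.$$
With a suitable allocation it needs only $d+o(d)$ expansions as $d\to\infty$, on every fixed problem (Theorem 1 and its corollaries). A better analysis of OSP could not give this: for every $S\ge1$, OSP is only stretched-exponential on a simple stopping problem with $\tau=1$.

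Second, we prove lower bounds that also cover randomized planners. They determine the best dependence on $\tau$, the price of not knowing $\tau$, and the fraction of the OSP budget that must be given up for a given exponential rate. They also show that some dependence on the problem beyond $c$ and $\sigma$ is unavoidable. Finally, we give a general convergence rate for an adaptive variant that is not told $S$.

Among later OP methods, the scale-free planner of Bartlett et al. [5] has exponent of order $n/\log n$ when the number of near-optimal nodes per depth is bounded, and a polynomial rate when that number grows exponentially. Other extensions handle dwell-time constraints [6, 7] or exploit stabilizability and detectability [8]. We know of no earlier exponential rate that holds for all switch-limited problems.

Several ingredients come from other fields. A deadline is the control horizon of predictive control [9]. Sharing time between searches goes back to Levin [10], and is used in tree search [11] and in Hyperband [12]. Following the first unrefuted candidate is Gold's identification by enumeration [13]. The closest conceptual predecessor is the work of Kleinberg and Slivkins [14], who showed that Lipschitz bandits on a compact space admit near-logarithmic regret on every instance exactly when the space is countable. Our Theorem 4 is a planning counterpart, and borrows their use of perfect sets.

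Sec. 2 recalls OSP, and Sec. 3 presents and analyzes OSPD. Sec. 4 contains the lower bounds, Sec. 5 the adaptive variant, and Sec. 6 the conclusions.

## 2. Background: Markov Decision Processes and Optimistic Switch-Limited Planning

A *problem* consists of dynamics $x_{k+1}=f(x_k,u_k)$, an initial state $x_0$, and rewards $\rho(x,u)\in[0,1]$. The action set $U=\{u^1,\dots,u^M\}$, with $M\geq2$, and the discount factor $\gamma\in(0,1)$ are fixed. An infinite sequence $g=(u_0,u_1,\dots)$ has value $v(g)=\sum_{k\ge0}\gamma^k\rho(x_k,u_k)$, and $g_d$ denotes its prefix of length $d$. Finite sequences $h$ are the nodes of a tree, with depth $|h|$. Let
$$\varepsilon(d)=\frac{\gamma^d}{1-\gamma},\qquad \nu(h)=\sum_{k<|h|}\gamma^k\rho(x_k,u_k),\qquad b(h)=\nu(h)+\varepsilon(|h|).$$
Along any path $\nu$ is nondecreasing and $b$ is nonincreasing. Moreover, $\nu(g_d)\le v(g)\le b(g_d)$.

A *planner* starts with the root and learns about the problem only by expanding nodes that it has already created. Each expansion creates the $M$ children and reveals their states and rewards. After at most $n$ expansions, the planner returns a created node $\hat h_n$. As in [1], the budget counts expansions only.

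A *switch* is an index $k\ge1$ with $u_k\ne u_{k-1}$. Let $\mathcal A_S$ be the set of infinite sequences with at most $S$ switches, and call their prefixes *admissible*. The *settling time* $\tau(g)$ is the smallest $t\ge1$ such that $g$ has no switch at any $k\ge t$. The set $\mathcal A_{S,T}=\{g\in\mathcal A_S:\tau(g)\le T\}$ has
$$R_S(T)=M\sum_{s=0}^S\binom{T-1}{s}(M-1)^s\le M(MT)^S \tag{1}$$
elements. This is also the number of admissible nodes at depth $T$.

A *family* is a nonempty subset $\mathcal F\subseteq U^{\mathbb N}$ that is closed in the product topology. Since $v$ is continuous and $U^{\mathbb N}$ is compact, $v$ attains its maximum $v^*_{\mathcal F}$ on $\mathcal F$. The sets $U^{\mathbb N}$, $\mathcal A_S$ and $\mathcal A_{S,T}$ are families. We write $v^*$ and $v_S^*$ for the maxima over the first two. Until Sec. 5, the *loss* is $v_S^*-\nu(\hat h_n)$, as in [1].

At each step, the search $\mathrm{OP}(\mathcal F)$ expands a leaf of largest $b$-value among the leaves that are prefixes of members of $\mathcal F$. Thus $\mathrm{OP}(U^{\mathbb N})$ is the algorithm OPD of [3], and $\mathrm{OP}(\mathcal A_S)$ is OSP. Let $H_d(\mathcal F)$ be the set of prefixes $h$ of members of $\mathcal F$ with $1\le|h|\le d$ and $b(h)\ge v^*_{\mathcal F}$. The following is the argument of [1, 3], stated for any family.

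**Lemma 1.** After $m\ge1$ steps, $\mathrm{OP}(\mathcal F)$ has created a prefix $h$ of a member of $\mathcal F$ whose depth $D$ satisfies $|H_D(\mathcal F)|\ge m$ and $v^*_{\mathcal F}-\nu(h)\le\varepsilon(D)$.

*Proof.* Some leaf is always a prefix of a maximizer in $\mathcal F$, so every selected leaf has $b\ge v^*_{\mathcal F}$. The leaves selected at steps $2,\dots,m+1$ are $m$ distinct nodes other than the root, and all exist after step $m$. Take $h$ to be the deepest. All of them lie in $H_D(\mathcal F)$, and $b(h)\ge v^*_{\mathcal F}$ is the claimed inequality. ■

Write $H_d=H_d(\mathcal A_S)$, and let $c$ and $\sigma\ge1$ be any numbers such that
$$|H_d|\le c\,d^\sigma\quad\text{for all }d\ge1. \tag{2}$$
Necessarily $c\ge1$, and by (1) the pair $(c,\sigma)=(M^{S+1},S+1)$ is always valid. Lemma 1 shows that OSP with budget $m$ has loss at most $\varepsilon(d_{\rm OSP}(m))$, where
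$$d_{\rm OSP}(m)=\min\{d\ge0:|H_d|\ge m\}\ \ge\ (m/c)^{1/\sigma}. \tag{3}$$
This is Theorem 1 of [1].

## 3. Optimistic Switch-Limited Planning with Deadlines

OSPD interleaves several searches, called *lanes*, each with its own tree. The *incumbent* is an admissible node of largest $\nu$-value among those created by all lanes so far, and $\bar\nu$ is its $\nu$-value. The lanes are as follows.

- Lane $\infty$ runs OSP.
- Lane $j$, for $j=0,1,\dots$, runs $\mathrm{OP}(\mathcal A_{S,2^j})$. This is OSP with deadline $2^j$ for the last switch.
- Lane $\star$ lists $\mathcal A_S$ in order of nondecreasing settling time. The *tip* of a listed sequence is its shortest prefix not yet expanded by this lane. At each step the lane takes as *leader* the first sequence whose tip has $b\ge\bar\nu$, and expands that tip.

A leader always exists: holding the last action of the incumbent forever gives a sequence of value at least $\bar\nu$. (If the incumbent is the root, any sequence will do.) A sequence that fails the test fails it forever, so the leader only moves forward in the list.

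A fixed *schedule* assigns each iteration to one lane, and the lane performs one step. We write $n_\lambda$ for the number of the first $n$ iterations assigned to lane $\lambda$, and require $n_\infty\to\infty$. OSPD can be stopped at any time, and returns the incumbent.

For any weights $w_\lambda$ with sum at most 1, there is a schedule with
$$n_\lambda\ge\lfloor w_\lambda n\rfloor\quad\text{for all }\lambda,n. \tag{4}$$
Indeed, order the pairs $(\lambda,i)$ with $w_\lambda>0$ and $i\ge1$ by the key $i/w_\lambda$. At most $n$ pairs have key at most $n$, and $\lfloor w_\lambda n\rfloor$ of them belong to lane $\lambda$.

The analysis uses one new quantity, which the algorithm does not know.

**Definition 1.** The *settling time of the problem*, $\tau$, is the smallest $\tau(g)$ over all $g\in\mathcal A_S$ with $v(g)=v_S^*$.

It is finite, because the maximum is attained by a sequence with finitely many switches. We first show that any deadline beyond $\tau$ makes the near-optimal tree grow linearly.

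**Lemma 2.** If $T\ge\tau$, then the optimal value in $\mathcal A_{S,T}$ is $v_S^*$, and $|H_D(\mathcal A_{S,T})|\le 2c(2T)^{\sigma-1}D$ for all $D\ge1$.

*Proof.* The first claim is the definition of $\tau$. It gives $H_D(\mathcal A_{S,T})\subseteq H_D$, so for $D\le2T$ the second claim follows from (2).

Let $W_k$ count the nodes of depth $k$ in $H_k(\mathcal A_{S,T})$. The parent of a node counted by $W_{k+1}$ is counted by $W_k$, since $b$ is nonincreasing. For $k\ge T$, at most one child of each node respects the deadline. Hence $W_{k+1}\le W_k$ for $k\ge T$. For $k\ge2T$ this gives
$$TW_k\le W_{T+1}+\dots+W_{2T}\le|H_{2T}|.$$
Therefore, for $D>2T$,
$$|H_D(\mathcal A_{S,T})|\le|H_{2T}|\Big(1+\frac{D-2T}{T}\Big)\le c(2T)^\sigma\frac DT.\qquad■$$

Next consider lane $\star$. Let $g^*$ be the first optimal sequence in its list, and let $i^*$ be its position. Let $\Delta>0$ be the smallest gap $v_S^*-v(g)$ among the predecessors of $g^*$, with $\Delta=1$ if there are none. Let $d_\Delta$ be the smallest integer $d\ge0$ with $\varepsilon(d)<\Delta/2$. Finally, let $n_1$ be the first budget at which $\bar\nu>v_S^*-\Delta/2$. It is finite by Lemma 1, since $n_\infty\to\infty$. Put
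$$n_0=n_1+(i^*-1)\,d_\Delta. \tag{5}$$

**Lemma 3.** At most $n_0$ steps of lane $\star$ have a leader other than $g^*$. Once $n_\star>n_0$, the leader is $g^*$ forever and the loss is at most $\varepsilon(n_\star-n_0)$.

*Proof.* Every prefix of $g^*$ has $b\ge v_S^*\ge\bar\nu$, so the leader never moves past $g^*$. Let $g$ precede $g^*$. After iteration $n_1$, any prefix $g_d$ with $d\ge d_\Delta$ satisfies
$$b(g_d)\le v(g)+\varepsilon(d)<v_S^*-\Delta/2<\bar\nu.$$
Each step with leader $g$ deepens its tip by one, so after iteration $n_1$ there are at most $d_\Delta$ such steps. Summing over the predecessors proves the first claim.

If $n_\star>n_0$, the leader has therefore reached $g^*$, where it stays, and the tip of $g^*$ has depth $d\ge n_\star-n_0$. This tip is a created admissible node with $\nu(g^*_d)\ge v_S^*-\varepsilon(d)$. ■

**Theorem 1.** For every problem, every pair $(c,\sigma)$ satisfying (2), and every budget $n$, OSPD satisfies
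$$v_S^*-\nu(\hat h_n)\le\frac{\gamma^{D_n}}{1-\gamma},\qquad D_n=\max\left\{\Big(\frac{n_\infty}{c}\Big)^{1/\sigma},\ \ \frac{n_j}{2c(4\tau)^{\sigma-1}},\ \ n_\star-n_0\right\},$$
where $j=\lceil\log_2\tau\rceil$ and $n_0$ is the finite constant (5). The first term may be replaced by $d_{\rm OSP}(n_\infty)$. Once $n_\star>n_0$, the leader has value exactly $v_S^*$.

*Proof.* The incumbent is at least as good as every admissible node of every lane, so the three terms can be proved separately. A nonpositive term gives a trivial bound. The first term is (3), and the third is Lemma 3. For the second, $T=2^j$ satisfies $\tau\le T<2\tau$. By Lemmas 1 and 2, lane $j$ has created an admissible node with loss at most $\varepsilon(D)$, where
$$n_j\le|H_D(\mathcal A_{S,T})|\le2c(4\tau)^{\sigma-1}D.\qquad■$$

Two schedules are of particular interest. The first keeps all three terms.

**Corollary 1.** Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and use the weights $w_\infty=\alpha$, $w_\star=\beta$ and $w_j=\frac{1-\alpha-\beta}{(j+1)(j+2)}$. Then, for every problem and every $n$,
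$$D_n\ge\max\left\{\Big(\frac{\lfloor\alpha n\rfloor}{c}\Big)^{1/\sigma},\ \ \frac{(1-\alpha-\beta)\,n}{2c(4\tau)^{\sigma-1}\log_2^2(8\tau)}-1,\ \ \lfloor\beta n\rfloor-n_0\right\}.$$
Moreover, $n_0=O\big(\tau^S\log^2(2\tau)\log(2+1/\Delta)\big)$, with a constant depending only on $M,S,\gamma,\alpha,\beta$.

*Proof.* Use (4) and $j+2\le\log_2(8\tau)$. The budget $n_1$ is at most the budget at which the second term, with $(c,\sigma)=(M^{S+1},S+1)$, reaches $d_\Delta=O(\log(2+1/\Delta))$. Since the list is ordered by settling time, $i^*\le R_S(\tau)$. Substitute these bounds in (5). ■

The second term is linear in $n$, holds at every budget, and does not involve the gap $\Delta$. The degree $\sigma$ now affects only its slope. The second schedule makes the slope tend to one.

**Corollary 2.** For any function $\phi(n)\to\infty$ there is a schedule such that, on every problem, the loss of OSPD is at most $\gamma^{n-\phi(n)}/(1-\gamma)$ for all sufficiently large $n$.

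*Proof.* Choose $t_1<t_2<\dots$ such that $\phi(n)\ge2i$ for all $n\ge t_i$. Assign the iterations $t_i$ to lane $\infty$ and all others to lane $\star$. Then $n_\star\ge n-\phi(n)/2$ for $n\ge t_1$, and eventually $\phi(n)/2\ge n_0$. ■

### 3.1. A Stopping Problem ($\tau=1$)

The following example separates the algorithms themselves. Applying $u^1$ earns $1-\gamma$ as long as no other action has been used. The first different action, taken at step $t$, stops the process: it earns $1-\gamma^{t+1}$, and all later rewards are zero. Never stopping has value 1, while stopping at step $t$ has value $1-\gamma^{2t+1}$. So the unique optimal sequence is constant, and $\tau=1$. By Corollary 1, OSPD converges exponentially.

**Proposition 1.** On this problem, for every $S\ge1$, every $n\ge1$ and any tie-breaking rule, the loss of OSP is at least $\gamma^{4(S+1)n^{1/(S+1)}}$.

*Proof.* Let $z_k$ consist of $k$ copies of $u^1$, and let $z_d$ be the deepest such node expanded. The largest $\nu$-value in the tree is $1-\gamma^{2d+1}$, obtained by stopping at step $d$. The loss is thus $\gamma^{2d+1}$.

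Suppose $d\ge1$. An admissible node $h$ of depth at most $d$ that has stopped at a step $t\ge d/2$ satisfies
$$b(h)\ge1-\gamma^{d+1}+\varepsilon(d)>1-\gamma^d+\varepsilon(d)=b(z_d).$$
Its ancestors satisfy the same strict inequality, so $h$ was expanded before $z_d$. The interval $[d/2,d]$ contains $m=\lfloor d/2\rfloor+1$ integers. Any $S+1$ of them, $t_1<\dots<t_S<k$, define such a node: it has length $k$ and alternates between $u^1$ and $u^2$ with switches at the $t_i$. Hence $n\ge\binom m{S+1}$.

Either $m\le S+1$, which includes the case $d=0$, or $n\ge(m/(S+1))^{S+1}$. In both cases $2d+1\le4m\le4(S+1)n^{1/(S+1)}$. ■

For $d\ge1$ the sequence returned by OSP has already stopped, so no continuation recovers this loss. The proof only needs all nodes with at most $S$ switches to be eligible when $z_d$ is expanded. It therefore also applies to OPD, and to OASP for all large $n$ if its switch limit ever reaches $S$.

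## 4. Limits of Switch-Limited Planning

In this section $S\ge1$. Planners may be randomized and may know their budget, and their loss is taken in expectation. In the constructions, the state is the sequence of past actions, so any assignment of rewards to the edges of the tree defines a problem.

Fix $\sigma\in(1,S+1]$ and put $\theta=(\sigma-1)/S$. Let $Z$ be the set of integers $k\ge1$ with $\lfloor k^\theta\rfloor>\lfloor(k-1)^\theta\rfloor$. Since $\theta\le1$, we have $|Z\cap[1,t]|=\lfloor t^\theta\rfloor$ for integer $t$. Let $\mathcal G$ consist of the sequences over $\{u^1,u^2\}$ that start with $u^1$ and have at most $S$ switches, all in $Z$. The number of members with settling time at most $t$, which is also the number of prefixes of length $t$, is
$$G(t)=\sum_{s=0}^S\binom{\lfloor(t-1)^\theta\rfloor}{s}\sim\frac{t^{\sigma-1}}{S!}. \tag{6}$$
Choose $a,c>0$, depending only on $S$ and $\sigma$, with $at^{\sigma-1}\le G(t)\le ct^{\sigma-1}$ for all $t\ge1$. Let $V_d$ be the set of prefixes of members of $\mathcal G$ with lengths $1,\dots,d$, and let $V=\bigcup_dV_d$. Then $|V_d|\le cd^\sigma$ and $|V_d|\sim d^\sigma/(\sigma S!)$.

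Put $r=(1+\gamma)/2$. In the base problem $P_0$, edges into nodes of $V$ earn $r$ and all other edges earn 0. For $g\in\mathcal G$ and $d\ge0$, the problem $P_{g,d}$ is obtained by raising to 1 the rewards along $g$ at all steps $k\ge d$. Given a planner and a budget $n$, let $q(h)$ be the probability that it expands $h$ on $P_0$. Note that $\sum_hq(h)\le n$.

**Lemma 4.** In $P_{g,d}$, the unique optimal sequence is $g$, we have $H_k\subseteq V_k$ for all $k$, and the expected loss is at least $(1-q(g_d))\gamma^d/2$. In $P_0$, the expected loss is at least $r\,\varepsilon(\mathbb E|\hat h_n|)$.

*Proof.* After leaving $g$, a sequence earns at most $r$ per step. Meanwhile $g$ earns at least $r$ per step, and eventually 1. So $g$ is the unique optimum, with value $r/(1-\gamma)+\gamma^d/2$.

Suppose a node $h'$ leaves $V$ just after its prefix $h$ of depth $k$. Then $b(h')\le\nu(h)+\gamma\varepsilon(k)$. A member of $\mathcal G$ through $h$ has value at least $\nu(h)+r\varepsilon(k)$, which is larger because $r>\gamma$. Hence $b(h')<v_S^*$, which proves the inclusion.

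Couple the runs on $P_0$ and $P_{g,d}$ through the same random choices. They coincide unless $g_d$ is expanded. When they coincide, the returned node has $\nu\le r/(1-\gamma)$, so its loss in $P_{g,d}$ is at least $\gamma^d/2$.

In $P_0$, a node $h$ has loss at least $r\varepsilon(|h|)$. Jensen's inequality gives the last claim. ■

### 4.1. Dependence on the Settling Time

Let $\mathcal P(t)$ be the class of problems that satisfy (2) with the above $(c,\sigma)$ and have settling time at most $t$. By Lemma 4, $P_{g,d}\in\mathcal P(\tau(g))$.

**Theorem 2.** Let $S\ge1$ and $\sigma\in(1,S+1]$.

(i) There is a constant $C$, depending only on $S$ and $\sigma$, such that for every planner and all $n,\tau\ge1$, some problem in $\mathcal P(\tau)$ has expected loss at least
$$\tfrac14\,\gamma^{\,C\max\{n^{1/\sigma},\ n/\tau^{\sigma-1}\}}.$$

(ii) Let $L$ be positive and nondecreasing. The following are equivalent:

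- There are a planner and constants $B,\kappa>0$ such that, for all $n$ and $\tau$, the expected loss on every problem in $\mathcal P(\tau)$ is at most $B\gamma^{\kappa n/(\tau^{\sigma-1}L(\tau))}$.
- $\sum_{j\ge0}1/L(2^j)<\infty$.

When the series converges, OSPD with suitable weights is such a planner.

*Proof.* (i) Let $t=\min\{\tau,\lceil n^{1/\sigma}\rceil\}$ and $d=t+\lceil2n/G(t)\rceil$. For the $G(t)$ members $g\in\mathcal G$ with $\tau(g)\le t$, the segments $\{g_t,\dots,g_d\}$ are disjoint. Expanding $g_d$ requires expanding its whole segment, so at most $G(t)/2$ of the nodes $g_d$ are expanded. Hence $q(g_d)\le1/2$ for one of them, and the loss on $P_{g,d}$ is at least $\gamma^d/4$. Finally,
$$d\le2n^{1/\sigma}+1+\frac{2n}{at^{\sigma-1}}\le\Big(3+\frac2a\Big)\max\{n^{1/\sigma},\ n/\tau^{\sigma-1}\}.$$

(ii) Suppose the series converges. Take $w_\infty=1/2$, $w_0=\eta/L(1)$ and $w_j=\eta/L(2^{j-1})$ for $j\ge1$, with $\eta>0$ small enough that the weights sum to at most 1. For a problem in $\mathcal P(\tau)$, the lane used in the second term of Theorem 1 has weight at least $\eta/L(\tau)$. Together with (4), this gives the bound.

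Conversely, suppose the bound holds, and put $K(t)=t^{\sigma-1}L(t)/\kappa$. For $g\in\mathcal G$, Lemma 4 gives
$$q(g_d)\ge1-2B\gamma^{n/K(\tau(g))-d}.$$
Summing over $0\le d\le n/K(\tau(g))$ yields
$$\sum_dq(g_d)\ge\frac n{K(\tau(g))}-\frac{2B}{1-\gamma}.$$
Members with $\tau(g)\le t$ share no node of depth $t$ or more. Therefore
$$n\ge\sum_{g\in\mathcal G:\ \tau(g)\le t}\Big(\frac n{K(\tau(g))}-\frac{2B}{1-\gamma}-t\Big).$$
Divide by $n$, let $n\to\infty$, and then let $t\to\infty$. This gives $\sum_{g\in\mathcal G}1/K(\tau(g))\le1$.

By (6), the number of members with $2^{j-1}<\tau(g)\le2^j$ is asymptotic to $(1-2^{1-\sigma})2^{j(\sigma-1)}/S!$. Each contributes at least $1/K(2^j)$ to the last sum, so $\sum_j1/L(2^j)<\infty$. ■

Part (i) matches the first two terms of Corollary 1, up to constants and the logarithmic factor. With $\tau\ge n^{1/\sigma}$, it also shows that no bound depending only on $(c,\sigma)$ can improve the order $n^{1/\sigma}$ of [1]. By part (ii), the factor $\log^2 2\tau$ can be lowered to $\log^{1+\delta}2\tau$ for any $\delta>0$, but not to $\log2\tau$.

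### 4.2. The Asymptotic Rate

Corollary 1 gives up part of the OSP budget, and Corollary 2 loses an unbounded term $\phi$. Both concessions are necessary.

**Theorem 3.** Let $S\ge1$.

(i) Let $\alpha,\beta>0$. Consider the following two requirements on the expected loss, for every problem:

- it is at most $B\gamma^{d_{\rm OSP}(\lfloor\alpha n\rfloor)}$ for all $n$, with $B$ independent of the problem;
- it is at most $\gamma^{\beta n-o(n)}$, where the $o(n)$ term may depend on the problem.

Some planner meets both if and only if $\alpha+\beta\le1$.

(ii) Let $\phi$ be a real function. Some planner has, on every problem, expected loss at most $\varepsilon(n-\phi(n))$ for all sufficiently large $n$ if and only if $\phi(n)\to\infty$.

*Proof.* Sufficiency follows from Theorem 1 with $w_\infty=\alpha$ and $w_\star=\beta$, and from Corollary 2. For necessity, use the construction with $\sigma=S+1$.

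(i) Let $\bar d=\min\{d:|V_d|\ge\lfloor\alpha n\rfloor\}$, and fix an integer $k\geq0$. As $n\to\infty$, we have $\bar d=o(n)$ and $|V_{\bar d-k}|\sim\alpha n$. Every $P_{g,d}$ has $d_{\rm OSP}(\lfloor\alpha n\rfloor)\ge\bar d$, because $H_m\subseteq V_m$ for all $m$. Lemma 4 then gives $q(h)\ge1-2B\gamma^k$ for all $h\in V_{\bar d-k}$.

On $P_0$ the planner also expands the $|\hat h_n|$ proper prefixes of $\hat h_n$, and at most $\bar d$ of these lie in $V_{\bar d-k}$. Thus
$$n\ge\mathbb E|\hat h_n|+(1-2B\gamma^k)|V_{\bar d-k}|-\bar d.$$
The second requirement and Lemma 4 give $\mathbb E|\hat h_n|\ge\beta n-o(n)$. Hence $1\ge\beta+(1-2B\gamma^k)\alpha$, and we let $k\to\infty$.

(ii) Suppose that $\phi(n)\le C$ for infinitely many $n$, with $C\geq0$, and consider only large such $n$. On $P_0$, Lemma 4 and $r>\gamma$ give $\mathbb E|\hat h_n|\ge n-C-1$. At most $n-|\hat h_n|$ expansions lie off the returned path. So at any depth the expected number of expanded nodes is at most $C+2$.

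Fix $d$ with $G(d)\ge2(C+2)$. For each of these budgets, some node $g_d\in V$ has $q(g_d)\le1/2$. There are finitely many candidates, so one node serves for infinitely many budgets. On the corresponding problem $P_{g,d}$ the expected loss is then at least $\gamma^d/4$ along budgets for which $\varepsilon(n-\phi(n))\to0$. This is a contradiction. ■

### 4.3. Other Constraints

Replace $\mathcal A_S$ by an arbitrary family $\mathcal A$, so that admissible nodes are prefixes of members of $\mathcal A$ and the loss is $v^*_{\mathcal A}-\nu(\hat h_n)$.

**Theorem 4.** There is a planner whose expected loss decreases exponentially on every problem, at a rate that may depend on the problem, if and only if $\mathcal A$ is finite or countable.

*Proof.* If $\mathcal A$ is at most countable, alternate between $\mathrm{OP}(\mathcal A)$ and lane $\star$ with any listing of $\mathcal A$. By Lemma 1, $\bar\nu\to v^*_{\mathcal A}$. The list contains an optimal sequence, so the proof of Lemma 3 applies unchanged. It gives loss at most $\varepsilon(\lfloor n/2\rfloor-n_0)$.

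Otherwise, by the Cantor–Bendixson theorem, $\mathcal A$ contains a nonempty closed set without isolated points. Call the prefixes of its members *good*. Every good node has arbitrarily many good descendants at sufficiently large depths. Fix a planner, start with all rewards zero, and let $p_1$ be the root.

At stage $i$, choose $d_i>|p_i|$ such that $p_i$ has $2i$ good descendants at depth $d_i$. Extend each to a good node of depth $2d_i$. Raise to 1 the rewards on the paths from $p_i$ to these $2i$ endpoints, and run the planner on the current problem with budget $m_i=id_i$. Each expanded endpoint needs $d_i+1$ expansions of its own, so fewer than $i$ endpoints are expanded. Let $p_{i+1}$ be an endpoint that is expanded with probability at most $1/2$.

Later stages change rewards only below $p_{i+1}$. In the final problem, the limit of the $p_i$ belongs to $\mathcal A$ and earns 1 at every step. With probability at least $1/2$, the run with budget $m_i$ is the same as at stage $i$, when all rewards at steps $k\ge2d_i$ were zero. Its expected loss is therefore at least $\frac12\varepsilon(2m_i/i)$ for every $i$. This rules out every exponential rate. ■

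The unconstrained family is uncountable. So are the families given by a minimum dwell time, or by allowing $S\ge1$ switches in every window of $N$ steps. No planner converges exponentially on all problems under these constraints.

## 5. Planning with an Adaptive Number of Switches

Suppose now that the switch limit is only a computational device. All nodes are admissible, and the loss is $v^*-\nu(\hat h_n)$. Let $\pi_i=1/((i+1)(i+2))$, so that $\sum_{i\ge0}\pi_i=1$. *Adaptive OSPD* uses a schedule satisfying (4) for the following lanes:

- OPD, with weight $1/4$;
- $\mathrm{OP}(\mathcal A_S)$ for every $S\ge0$, with weight $\pi_S/4$;
- $\mathrm{OP}(\mathcal A_{S,2^j})$ for all $S,j\ge0$, with weight $\pi_S\pi_j/4$;
- lane $\star$, listing all eventually constant sequences by settling time, with weight $1/4$.

For each $S$, let $c_S,\sigma_S,\tau_S$ be the quantities of Sec. 2 and 3, and put $j_S=\lceil\log_2\tau_S\rceil$.

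**Theorem 5.** On every problem and for every $n$, adaptive OSPD is at least as good as OPD with budget $\lfloor n/4\rfloor$, and
$$v^*-\nu(\hat h_n)\le\inf_{S\ge0}\Big\{v^*-v_S^*+\frac{\gamma^{D_{n,S}}}{1-\gamma}\Big\},$$
where
$$D_{n,S}=\max\left\{\Big(\frac{\lfloor\pi_Sn/4\rfloor}{c_S}\Big)^{1/\sigma_S},\ \frac{\lfloor\pi_S\pi_{j_S}n/4\rfloor}{2c_S(4\tau_S)^{\sigma_S-1}}\right\}.$$
In addition:

(i) If a sequence with finitely many switches attains $v^*$, the loss is at most $\varepsilon(\lfloor n/4\rfloor-n_0)$ for a finite, problem-dependent $n_0$.

(ii) If a sequence attaining $v^*$ has $o(d)$ switches among its first $d$ actions, the loss is $O(n^{-K})$ for every $K$.

*Proof.* The comparison with OPD follows from (4). The general bound follows from (4) and the proofs of the first two terms of Theorem 1, applied to each $S$. In case (i), the list contains an optimal sequence and the OPD lane ensures $\bar\nu\to v^*$. So the proof of Lemma 3 applies with $v^*$ in place of $v_S^*$.

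For (ii), let $g$ be the given sequence and let $s=s(d)$ be the number of switches in $g_d$. Holding the last action of $g_d$ forever shows that $v_s^*\ge v^*-\varepsilon(d)$. We have $|H_{d-1}(\mathcal A_s)|<dR_s(d)$. By Lemma 1, the loss is therefore at most $2\varepsilon(d)$ once $n\ge4dR_s(d)/\pi_s$.

Since $s=o(d)$, the estimate $\sum_{i\le s}\binom di\le(ed/s)^s$ for $1\le s\le d$ shows that this threshold is $e^{o(d)}$. (If $s=0$, then $R_s(d)=M$.) For $d=\lceil K\log n/\log(1/\gamma)\rceil$, the threshold is $n^{o(1)}$. It is thus below $n$ for large $n$, and $2\varepsilon(d)=O(n^{-K})$. ■

## 6. Conclusions and Future Work

With a fixed limit on the number of switches, the loss can be made to decrease exponentially on every deterministic discounted problem with finitely many actions and bounded rewards. Table 1 summarizes the exponents.

| Setting | OSP | OSPD | Limit for any planner |
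|---|---|---|---|
| Given $\sigma$ | $n^{1/\sigma}$ | $n^{1/\sigma}$ | $n^{1/\sigma}$ |
| Given $\sigma$ and $\tau$ | $n^{1/\sigma}$ | $\max\{n^{1/\sigma},\,n/(\tau^{\sigma-1}\log^22\tau)\}$ | $\max\{n^{1/\sigma},\,n/\tau^{\sigma-1}\}$ |
| Fixed problem, $n\to\infty$ | can be $O(n^{1/(S+1)})$ | $n-\phi(n)$, any $\phi\to\infty$ | $\phi\to\infty$ is necessary |

*Table 1: Exponent $D$ in the loss $\gamma^D/(1-\gamma)$, for $S\ge1$ and $\sigma>1$. The first two rows omit constant factors and use the schedule of Corollary 1. The last row uses that of Corollary 2.*

The new bounds involve $\tau$ and $n_0$, which the planner cannot observe, so they are not run-time certificates. They concern the sequence computed at one state. Theorem 5 gives a general rate for a new adaptive planner, and a general rate for the increment rules of OASP itself remains open. Closed-loop analysis and experimental evaluation are natural next steps.

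## References

[1] K. Máthé, L. Buşoniu, R. Munos, B. De Schutter, Optimistic planning with an adaptive number of action switches for near-optimal nonlinear control, Technical report 17-017, Delft Center for Systems and Control.

[2] K. Máthé, L. Buşoniu, R. Munos, B. De Schutter, Optimistic planning with a limited number of action switches for near-optimal nonlinear control, in: Proceedings 53rd IEEE Conference on Decision and Control, 2014, pp. 3518–3523.

[3] J.-F. Hren, R. Munos, Optimistic planning of deterministic systems, in: Proceedings 8th European Workshop on Reinforcement Learning, 2008, pp. 151–164.

[4] R. Munos, From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning, Foundations and Trends in Machine Learning 7 (1) (2014).

[5] P. L. Bartlett, V. Gabillon, J. Healey, M. Valko, Scale-free adaptive planning for deterministic dynamics & discounted rewards, in: Proceedings 36th International Conference on Machine Learning, 2019. arXiv:2604.18312.

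[6] L. Buşoniu, J. Daafouz, M. C. Bragagnolo, I.-C. Morărescu, Planning for optimal control and performance certification in nonlinear systems with controlled or uncontrolled switches, Automatica 78 (2017).

[7] I. Lal, C. Morărescu, J. Daafouz, L. Buşoniu, Near-optimal control of nonlinear systems with hybrid inputs and dwell-time constraints, arXiv:2305.08760 (2023).

[8] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz, Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees, in: Proceedings 58th IEEE Conference on Decision and Control, 2019. arXiv:1908.01404.

[9] D. W. Clarke, C. Mohtadi, P. S. Tuffs, Generalized predictive control, Part I: The basic algorithm, Automatica 23 (2) (1987) 137–148.

[10] L. A. Levin, Universal sequential search problems, Problems of Information Transmission 9 (3) (1973) 265–266.

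[11] L. Orseau, L. H. S. Lelis, T. Lattimore, T. Weber, Single-agent policy tree search with guarantees, in: Advances in Neural Information Processing Systems 31, 2018. arXiv:1811.10928.

[12] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar, Hyperband: A novel bandit-based approach to hyperparameter optimization, Journal of Machine Learning Research 18 (2018).

[13] E. M. Gold, Language identification in the limit, Information and Control 10 (5) (1967) 447–474.

[14] R. Kleinberg, A. Slivkins, Sharp dichotomies for regret minimization in metric spaces, in: Proceedings 21st ACM-SIAM Symposium on Discrete Algorithms, 2010. arXiv:0911.1174.
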